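# On the Necessity of the Local Error Bound for the Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levenberg-Marquardt method (LMM) for a system $F(x)=0$, with unit step size and parameter $\|F(x)\|^\delta$, $1\le\delta\le2$, is known to converge quadratically under a local error bound. We prove a converse. Let $F$ be analytic, or let $F$ be $C^\infty$ and $\delta<2$. If one step reduces the distance to the solution set by a fixed factor $q<1/2$ at every point near a solution, then the error bound holds at that solution. The constant $1/2$ is optimal, and the statement is false for $C^\infty$ mappings when $\delta=2$. For analytic $F$ and $1\le\delta\le3/2$, we also show that every solution at which the error bound fails is the limit of an LMM sequence whose convergence is at best linear.

## 1 Introduction

Let $F:R^n\to R^m$ be a smooth mapping, and suppose that the system
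$$F(x)=0 \tag{1}$$
is solvable. Its solution set is written $X^*$. The dimensions $m$ and $n$ are arbitrary, and solutions need not be isolated.

The Levenberg-Marquardt method (LMM) with unit step size is the iteration $x^{k+1}=T(x^k)$, where $T(x):=x+d(x)$ and $d(x)$ solves
$$(F'(x)^TF'(x)+\mu I)d=-F'(x)^TF(x),\qquad \mu:=\|F(x)\|^\delta. \tag{2}$$
Here $\delta\in[1,2]$ is fixed, and $d(x):=0$ on $X^*$. A positive constant factor in $\mu$ can be removed by rescaling $x$. The local theory of LMM rests on the following condition.

**Definition 1.1** *The local error bound holds at $x^*\in X^*$ if there is $c>0$ such that $c\,\mathrm{dist}(x,X^*)\le\|F(x)\|$ for all $x$ near $x^*$.*

Yamashita and Fukushima [16] proved for $\delta=2$ that this condition implies
$$\mathrm{dist}(T(x),X^*)=O(\mathrm{dist}(x,X^*)^2)$$
near $x^*$. They put it forward, in place of nonsingularity, as the condition responsible for fast convergence. Fan and Yuan [3] extended quadratic convergence to $\delta\in[1,2]$. For later developments see the survey [6], and see [1] for Hölder error bounds. All of these results concern sufficiency. We ask the reverse question: *can LMM converge quadratically around a solution at which the error bound fails?*

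For first-order and fixed-point methods, error bounds are known to be necessary for linear convergence [13, 14]. The reason is that a step which contracts the distance by a factor $q<1$ has length at least $(1-q)\,\mathrm{dist}(x,X^*)$. For LMM, the corresponding bound on the step is only $\|d(x)\|\le\|F(x)\|^{1-\delta/2}$. The argument therefore gives a Hölder error bound with exponent at most $1/2$, and gives nothing for $\delta=2$.

The closest results that we know concern singular solutions with additional structure. Griewank [7] proved linear convergence of Newton's method at regular singularities. Izmailov, Kurennoy and Solodov studied the solutions at which the error bound fails, called critical solutions [9]. They proved that Newton-type methods, including LMM, converge linearly to such a solution from a large set of initial points, provided $F$ is 2-regular in a direction of $\ker F'(x^*)$ [8]. Extensions are given in [4, 5]. However, 2-regularity excludes all overdetermined systems and all singularities that are invisible at second order.

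Our results need no such assumption, and none on the shape of $X^*$.

* Let $F$ be analytic, or let $F$ be $C^\infty$ and $\delta<2$. Then the error bound is equivalent to contraction of the distance by a fixed factor below $1/2$ at all points near $x^*$. It is also equivalent to such contraction of the residual by a factor below $1/4$. Both constants are optimal (Theorem 2.1).
* For $\delta=2$, there is a $C^\infty$ system with no Hölder error bound for which the distance to $X^*$ converges quadratically from all nearby initial points (Example 2.1).
* Let $F$ be analytic and let the error bound fail at $x^*$. If $\delta<2$, then reaching distance $\epsilon$ from $X^*$ takes at least $(1-o(1))\log_2(1/\epsilon)$ iterations in the worst case over any neighborhood of $x^*$. If $\delta\le3/2$, which includes the common choice $\mu=\|F(x)\|$, then some LMM sequence converges to $x^*$ at best linearly (Theorem 3.1).

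Whether the last statement holds for all $\delta\in(3/2,2]$ is not settled here.

Section 2 treats a single step of LMM, and Section 3 treats whole sequences. Section 4 uses the results to characterize critical Lagrange multipliers.

## 2 The Necessity of the Local Error Bound

Fix $x^*\in X^*$. The results of this section, except for the final example, use the following assumption.

**Assumption 2.1** *One of the following holds.*

(a) *$F$ is real analytic near $x^*$, and $\delta\in[1,2]$.*

(b) *$F$ is $C^\infty$ near $x^*$, and $\delta\in[1,2)$.*

All estimates refer to points near $x^*$. We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$. The closed ball with center $y$ and radius $h$ is $N(y,h)$.

Put $f:=\|F(x)\|$. The step $d(x)$ minimizes
$$\theta(d):=\|F(x)+F'(x)d\|^2+\mu\|d\|^2 .$$
Since $f\le1$ and $\theta(d(x))\le\theta(0)$, we have
$$f^2\le\mu\le f,\qquad \|F(x)+F'(x)d(x)\|\le f,\qquad \|d(x)\|\le f^{1-\delta/2}. \tag{3}$$

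We use the Lyapunov-Schmidt reduction. LMM is invariant under translations of $x$ and orthogonal transformations of $R^n$ and $R^m$. We may therefore assume that $x^*=0$, $x=(u,v)\in R^\ell\times R^{n-\ell}$, $F=(F_1,F_2)$ and
$$F'(0)(u,v)=(Av,0),$$
where $A$ is nonsingular. Some blocks may be empty. With $w:=F_1(x)$, the pair $(u,w)$ is a system of local coordinates. Let $G(u)$ be the value of $F_2$ at the point with coordinates $(u,0)$. Then
$$F_2(x)=G(u)+B(x)w,\qquad G(0)=0,\quad G'(0)=0,\quad B(0)=0, \tag{4}$$
where $B$ and $G$ are smooth, and $G$ is analytic if $F$ is. With $Z:=G^{-1}(0)$, it follows that
$$f=(1+o(1))\|(w,G(u))\|,\quad \mathrm{dist}(x,X^*)\asymp\|w\|+\mathrm{dist}(u,Z),\quad v=O(\|u\|^2+\|w\|). \tag{5}$$

Split a vector $d$ as $(a,b)$, in the same way as $x=(u,v)$, and put
$$\rho:=F_1(x)+F_1'(x)d,\qquad r:=F_2(x)+F_2'(x)d.$$
Differentiating (4) gives
$$r=G(u)+G'(u)a+B(x)\rho+O(\|w\|\|d\|). \tag{6}$$
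Unless stated otherwise, $d=d(x)$. Equation (2) then reads
$$F_1'(x)^T\rho+F_2'(x)^Tr+\mu d=0, \tag{7}$$
and its $v$-component yields
$$\rho=O(\|x\|\|r\|+\mu\|d\|). \tag{8}$$

The first lemma is the known sufficiency result [3, 16] in these coordinates. For the connection between its hypothesis and the error bound, see [2, 9].

**Lemma 2.1** *If $G\equiv0$ near $0$, then the local error bound holds at $x^*$, and*
$$\|d(x)\|=O(\mathrm{dist}(x,X^*)),\qquad \mathrm{dist}(T(x),X^*)=O(\mathrm{dist}(x,X^*)^2). \tag{9}$$

**Proof.** By (5), $f\asymp\|w\|\asymp\mathrm{dist}(x,X^*)$. Let $\bar x$ be a solution nearest to $x$. Then
$$\theta(d)\le\theta(\bar x-x)=O(f^4+\mu f^2)=O(\mu f^2),$$
so $d=O(f)$. Now (6) gives $r=B(x)\rho+O(f^2)$, and (8) gives $\rho=O(f^2)$. Hence $F_1(T(x))=\rho+O(\|d\|^2)=O(f^2)$, and (5) applied at $T(x)$ proves (9). □

We call $G$ *flat* if all its derivatives vanish at $0$.

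**Lemma 2.2** *Suppose that $G$ is flat and that $\mathrm{dist}(x,X^*)=O(\|F(x)\|^\gamma)$ for some $\gamma>0$. Then $G\equiv0$ near $0$.*

**Proof.** Taking $w=0$ gives $\mathrm{dist}(u,Z)=O(\|G(u)\|^\gamma)$. By flatness,
$$D(\tau):=\max_{\|u\|\le\tau}\mathrm{dist}(u,Z)=o(\tau).$$
Fix an integer $\nu\ge2/\gamma$. By equivalence of norms and scaling, there is $\eta\in(0,1)$ such that
$$\eta h\max_{N(u,2h)}\|R'\|\le\frac12\max_{N(u,h)}\|R\|$$
for all $u$, all $h>0$ and all polynomial mappings $R$ of degree less than $\nu$.

Let $\tau$ be small with $D(\tau)>0$. Put $h:=D(\tau)/\eta$, take $\|u\|\le\tau-h$, and let $R$ be the Taylor polynomial of $G$ at $u$ of degree $\nu-1$. Each point of $N(u,h)$ is within distance $\eta h$ of a point of $Z\cap N(u,2h)$, where $R=O(h^\nu)$. Therefore
$$\max_{N(u,h)}\|R\|\le O(h^\nu)+\frac12\max_{N(u,h)}\|R\|.$$
Thus $G(u)=O(h^\nu)$ and $\mathrm{dist}(u,Z)=O(h^2)$, uniformly in $u$ and $\tau$. Consequently,
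$$D\bigl(\tau-D(\tau)/\eta\bigr)\le D(\tau)/2$$
for all small $\tau$. This inequality is trivial when $D(\tau)=0$.

Choose a small $\tau_0>0$ with $D(\tau_0)\le\eta\tau_0/4$, and put $\tau_{j+1}:=\tau_j-D(\tau_j)/\eta$. Then $D(\tau_j)\le2^{-j}D(\tau_0)$ and $\tau_j\ge\tau_0/2$ for all $j$. Hence $D(\tau_0/2)=0$. □

If $G$ is not flat, it has a finite *order* $p\ge2$. That is, $G(u)=P(u)+O(\|u\|^{p+1})$ for a nonzero homogeneous polynomial mapping $P$ of degree $p$. In this case put
$$t:=\|u\|,\qquad \Phi(u):=\frac{\|P(u)\|^2}{\|u\|^{2p}},\qquad \Omega_\kappa:=\{x\mid u\ne0,\ \Phi(u)\ge\kappa,\ \|w\|\le t^{3/2}\}.$$
For fixed $\kappa>0$, points of $\Omega_\kappa$ near $0$ satisfy
$$\|x\|=(1+o(1))t,\qquad f\asymp\|w\|+t^p=O(t^{3/2}),\qquad \mathrm{dist}(x,X^*)\asymp t. \tag{10}$$
These relations follow from (5), because $\|G(u)\|\asymp t^p$ and $G'=O(t^{p-1})$ on $N(u,t)$.

Let $K:=P'(u)$, so that $Ku=pP(u)$ by Euler's identity. We compare $a$ with the minimizer $\hat a$ of $\|P(u)+Ka\|^2+\mu\|a\|^2$, which is
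$$\hat a=-\frac1pSu,\qquad S:=(K^TK+\mu I)^{-1}K^TK. \tag{11}$$
The matrix $S$ is symmetric with eigenvalues in $[0,1]$. Define
$$s:=\min\{1,\,t^{2p-2}/\mu\},\qquad \varepsilon:=f\sqrt{s/\mu}+f/t .$$
Then $\hat a=O(st)$, and (10) gives
$$\varepsilon=O(t^{1-\delta/2})\quad\text{on }\Omega_\kappa. \tag{12}$$

**Lemma 2.3** *Suppose that $G$ has order $p$, and fix $\kappa>0$. For $x\in\Omega_\kappa$ near $0$,*
$$a=\hat a+O(t\varepsilon),\qquad b=O(t^2+f),\qquad F_1(T(x))=O\bigl(tf+t^2(s+\varepsilon)^2\bigr).$$
*If also $w=0$, then $a=a_G+O(t^2)$, where $a_G$ minimizes $\|G(u)+G'(u)a\|^2+\mu\|a\|^2$.*

**Proof.** Comparing $\hat a$ with $0$ and with $-u/p$ gives
$$\|P(u)+K\hat a\|^2=O(\min\{t^{2p},\mu t^2\})=O(\mu st^2).$$
Choose $\hat d=(\hat a,\hat b)$ with $w+F_1'(x)\hat d=0$. Then $\hat d=O(st+f)$. By (6), the second block of its linearized residual is $P(u)+K\hat a+O(t^{p+1}+f\|\hat d\|)$. Since $f^2\le\mu$ and $t^{2p}=O(\mu s)$, we obtain
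$$\theta(d)\le\theta(\hat d)=O(\mu(st^2+f^2)).$$
Hence
$$d=O(t),\qquad \|\rho\|+\|r\|=O\bigl(\sqrt\mu\,(t\sqrt s+f)\bigr). \tag{13}$$

Let $H:=-(\partial_vF_1(x))^{-1}\partial_uF_1(x)=O(t)$. By (3),
$$b=Ha+(\partial_vF_1(x))^{-1}(\rho-w)=O(t\|a\|+f), \tag{14}$$
which proves the estimate for $b$.

We have $F_1'(x)\binom IH=0$, and (4) gives $F_2'(x)\binom IH=G'(u)+O(\|w\|)$. Multiplying (7) by $(I,H^T)$, and using (6), we get
$$G'(u)^Tr+\mu a=O(\|w\|\|r\|+\mu t\|b\|),\qquad r-G(u)-G'(u)a=O(t\|\rho\|+t\|w\|). \tag{15}$$
Since $t^p=O(f)$ and $\|\rho\|\le f$, replacing $G$ by $P$ gives
$$e_1:=K^Tr+\mu a=O(f\|r\|+\mu t\|b\|),\qquad e_2:=r-P(u)-Ka=O(tf).$$
Moreover,
$$(K^TK+\mu I)(a-\hat a)=e_1-K^Te_2,$$
$$\|(K^TK+\mu I)^{-1}K^T\|\le\min\{\mu^{-1/2},\|K\|/\mu\}=O(\sqrt{s/\mu}).$$
Together with (13) and (14), this yields
$$\|a-\hat a\|=O\bigl(tf\sqrt{s/\mu}+f^2/\sqrt\mu+tf+t^2\|a\|\bigr)=O(t\varepsilon+t^2\|a\|).$$
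Here $t^2\|a\|\le t^2\|a-\hat a\|+O(t^3s)$, and $t^3s\le t^{p+2}\sqrt{s/\mu}=O(t\varepsilon)$. Thus $a-\hat a=O(t\varepsilon)$.

Next, (3) and (8) give $\rho=O(tf)$. The estimate for $F_1(T(x))=\rho+O(\|d\|^2)$ then follows from (14) and $a=O(t(s+\varepsilon))$.

Finally, let $w=0$. By (13), the two right-hand sides in (15) are $O(\mu t^2)$ and $O(\sqrt\mu\,t^2)$. The same elimination, with $G$ in place of $P$, gives $a-a_G=O(t^2)$. □

The next lemma finds a direction along which the step is asymptotically radial and too short to reach $x^*$. For $\delta<2$, any maximizer of $\Phi$ will do. For $\delta=2$, the terms of degree $p+1$ also matter. For instance, if $F(x)=(x_1^2,\,x_1^2(x_1+x_2))$, the step at $(t,0)$ is $(-t/2,t/4)+o(t)$.

For that case we use the curve selection lemma [12]. It states that if a set $Y$ is defined near $0$ by finitely many analytic equations and inequalities, and $0$ is in its closure, then some analytic curve passes through $0$ at parameter $\zeta=0$ and lies in $Y$ for small $\zeta>0$. Its application to extrema on small spheres is familiar from the theory of analytic gradient flows [11].

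**Lemma 2.4** *Suppose that Assumption 2.1 holds and that $G$ has order $p$. There are a unit vector $\bar x=(\bar u,0)\in\ker F'(0)$ with $P(\bar u)\ne0$ and, for all small $t>0$, points $x(t)$ with $w=0$ and $\|u\|=t$, such that*
$$x(t)=t\bar x+o(t),\qquad T(x(t))=\lambda(t)\,t\bar x+o(t),\qquad 1-\frac1p\le\lambda(t)\le1.$$

**Proof.** By (5) and Lemma 2.3, the $v$-components will be $O(t^2)$. So it suffices to consider $u$ and $a$.

Let $\delta<2$. For $\|u\|=1$, Euler's identity gives
$$\frac p2\nabla\Phi(u)=K^TKu-p^2\Phi(u)u. \tag{16}$$
Let $\bar u$ maximize $\Phi$ on the unit sphere. By (16) and homogeneity, $u=t\bar u$ is an eigenvector of $K^TK$, and hence of $S$. The claim follows from (11), (12) and Lemma 2.3.

Now let $\delta=2$, so that $G$ is analytic. Choose $u^\circ$ with $P(u^\circ)\ne0$ and put $\omega:=P(u^\circ)/\|P(u^\circ)\|$. Where $G(u)\ne0$, define
$$z(u):=\Bigl(u,\ \frac{G(u)}{\|G(u)\|}-\omega\Bigr),\qquad J:=z'(u),\qquad g:=\nabla\log\|G(u)\|.$$
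Note that $\|Ja\|\ge\|a\|$ for all $a$. If $w=0$, then $\mu=\|G(u)\|^2$. Splitting $G'(u)a$ into components parallel and orthogonal to $G(u)$ gives
$$\|G(u)+G'(u)a\|^2+\mu\|a\|^2=\mu\bigl((1+g^Ta)^2+\|Ja\|^2\bigr). \tag{17}$$

On the ray through $u^\circ$ we have $z(u)=O(\|u\|)$. Hence there is $c>0$ such that, for small $\tau>0$, the supremum of $\|G\|$ over $\{G\ne0,\ \|z\|\le\tau\}$ is at least $c\tau^p$. It is attained, because the positive superlevel sets of $\|G\|$ in this set are compact. At a maximizer, $g$ and $J^Tz$ are linearly dependent by the Lagrange multiplier rule.

Let $Y$ be the set of points $(z(u),\|G(u)\|)$ such that $G(u)\ne0$, $\|G(u)\|\ge c\|z(u)\|^p$, and $g$ and $J^Tz$ are linearly dependent. We have shown that $0$ is in the closure of $Y$. In the variables $(u,y,\sigma)$, the set $Y$ is given by
$$\sigma>0,\quad \|y+\omega\|^2=1,\quad G(u)=\sigma(y+\omega),\quad \sigma^2\ge c^2\|(u,y)\|^{2p}$$
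and the dependence condition. The latter becomes a system of analytic equations after multiplication by a power of $\sigma$. So the curve selection lemma applies.

Along the resulting curve,
$$c\|u\|^p\le c\|z\|^p\le\|G(u)\|=O(\|u\|^p).$$
Thus $u$ and $z$ vanish to the same order $j$ in $\zeta$, and $u/\|u\|$ tends to a unit vector $\bar u$ with $P(\bar u)\ne0$. Also, $t=\|u\|$ takes all small positive values. The vector $\xi:=(\zeta/j)\,du/d\zeta$ satisfies
$$\xi=u+o(t),\qquad J\xi=z+o(t).$$
We have $g=O(1/t)$, and $g^Tu\to p$ by Euler's identity. In particular $g\ne0$, so $J^Tz=\nu g$ for a scalar $\nu$. Taking the inner product with $\xi$ shows that $\nu=O(t^2)$.

Put $\hat\xi:=(J^TJ)^{-1}J^Tz$. The vector $J(\hat\xi-\xi)$ is the orthogonal projection of $z-J\xi$ onto the range of $J$. Hence $\|\hat\xi-\xi\|\le\|z-J\xi\|=o(t)$, and $g^T\hat\xi\to p$.

The minimizer of (17) is characterized by $(1+g^Ta)g+J^TJa=0$. Since $J^TJ\hat\xi=\nu g$, it is
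$$a_G=-\frac{\hat\xi}{\nu+g^T\hat\xi}=-\frac up+o(t).$$
The last part of Lemma 2.3 now proves the claim with $\lambda(t)=1-1/p$. □

We can now prove the converse theorem.

**Theorem 2.1** *Under Assumption 2.1, the following are equivalent.*

(a) *The local error bound holds at $x^*$.*

(b) *The estimates (9) hold near $x^*$.*

(c) *For some $q\in(0,1/2)$, we have $\mathrm{dist}(T(x),X^*)\le q\,\mathrm{dist}(x,X^*)$ for all $x$ near $x^*$.*

(d) *For some $q\in(0,1/4)$, we have $\|F(T(x))\|\le q\|F(x)\|$ for all $x$ near $x^*$.*

**Proof.** If $G\equiv0$ near $0$, then Lemma 2.1 gives (a) and (b), and these imply (d). Also, (b) implies (c). It remains to show that each of (a), (c) and (d) forces $G\equiv0$ near $0$.

Suppose first that $G$ has order $p$, and take $x(t)$ from Lemma 2.4. By (10), condition (a) fails. By (5),
$$\frac{\|F(T(x(t)))\|}{\|F(x(t))\|}\ge\lambda(t)^p-o(1)\ge\Bigl(1-\frac1p\Bigr)^p-o(1)\ge\frac14-o(1),$$
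so (d) fails. The function $\psi(t):=\mathrm{dist}(t\bar x,X^*)/t$ lies between two positive constants for small $t$, by (10). Along a sequence $t\to0$ on which $\psi$ tends to its lower limit,
$$\frac{\mathrm{dist}(T(x(t)),X^*)}{\mathrm{dist}(x(t),X^*)}=\lambda(t)\frac{\psi(\lambda(t)t)}{\psi(t)}+o(1)\ge1-\frac1p-o(1).$$
Thus (c) fails as well.

Hence each of (a), (c) and (d) implies that $G$ is flat. If $F$ is analytic, we are done. Otherwise $\gamma:=1-\delta/2>0$, and by Lemma 2.2 it suffices to prove $\mathrm{dist}(x,X^*)=O(f^\gamma)$.

This is clear under (a). Under (c), it follows from $(1-q)\,\mathrm{dist}(x,X^*)\le\|d(x)\|\le f^\gamma$. Under (d), start LMM at a point $x$ sufficiently close to $x^*$. By induction and (3), the iterates stay in the neighborhood where (d) holds, and the $k$th step has length at most $q^{k\gamma}f^\gamma$. They therefore converge to a solution within distance $f^\gamma/(1-q^\gamma)$ of $x$. □

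The constants $1/2$ and $1/4$ cannot be increased. For the scalar function $F(x)=cx^2$ with $c>0$, the error bound fails at $0$, while
$$\frac{T(x)}x=1-\frac2{4+c^{\delta-2}|x|^{2\delta-2}}.$$
If $\delta>1$, this ratio tends to $1/2$ as $x\to0$. If $\delta=1$, it is a constant that tends to $1/2$ as $c\to\infty$.

Condition (d) is the test by which the line search algorithm of [16] accepts a unit step. Thus, for analytic $F$, that test with a constant below $1/4$ succeeds throughout a neighborhood of $x^*$ exactly when the error bound holds.

The following example shows that the case excluded by Assumption 2.1 is a real exception.

**Example 2.1** Let $\delta=2$, $n=m=2$, and identify the target space with the complex plane. For $|x_1|<1/2$ and $0<|x_2|<e^{-3}$, put
$$\tau:=-\log|x_2|,\qquad z:=4\tau e^{x_1},\qquad \alpha(\tau):=\tfrac12\bigl(1+\sqrt{1-4/\tau^2}\bigr),$$
$$F(x):=\exp\Bigl(-\int_3^\tau\alpha(\sigma)\,d\sigma-z^2+ie^z\Bigr).$$
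Set $F(x_1,0):=0$. Since $2\tau\le z\le7\tau$, each derivative of $F$ is $O(e^{C\tau-4\tau^2})$ for some $C$. Hence $F$ is $C^\infty$, and its solution set in this domain is the line segment $x_2=0$. Since $\|F(x)\|\le|x_2|^{4\tau}$, no Hölder error bound holds at any solution.

Use the variables $\eta:=d_2/x_2$ and $\zeta:=z(d_1-\eta/\tau)$ for the step. Then
$$\frac{\theta(d)}{\|F(x)\|^2}=(1+\alpha\eta-2z\zeta)^2+e^{2z}\zeta^2+\Bigl(\frac\eta\tau+\frac\zeta z\Bigr)^2+x_2^2\eta^2.$$
At the minimizer this is at most $1$, so $|\zeta|\le e^{-z}\le x_2^2$. Differentiating with respect to $\eta$ and using $\alpha^2+\tau^{-2}=\alpha$, we get
$$(\alpha+x_2^2)(1+\eta)=x_2^2+\Bigl(2\alpha z-\frac1{z\tau}\Bigr)\zeta=O(\tau x_2^2).$$
For small $|x_2|$ it follows that
$$|x_2+d_2|\le x_2^2,\qquad |d_1|\le2/\tau .$$
So $\tau$ at least doubles in each step that does not reach $X^*$. If $\tau_0$ is its initial value, then $x_1$ moves by at most $4/\tau_0$ in total. Every LMM sequence started near $0$ therefore converges to a nearby solution, and
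$$\mathrm{dist}(x^{k+1},X^*)\le\mathrm{dist}(x^k,X^*)^2\quad\text{for all }k.$$
Thus the conclusion of [16, Theorem 2.1] and condition (c) hold, while (a) fails.

## 3 Slowly Convergent Sequences

Theorem 2.1 produces slow steps, but a sequence might take a few such steps and then converge rapidly. We now construct sequences that remain slow.

**Assumption 3.1** *$F$ is $C^\infty$ near $x^*$, the mapping $G$ has finite order $p$, and $\delta\in[1,2)$.*

By Lemma 2.1, the conditions on $F$ and $G$ hold whenever $F$ is analytic and the error bound fails at $x^*$. For infinite sequences we will also need
$$\delta<\frac32+\frac1{p-1}. \tag{18}$$
Under Assumption 3.1, this is automatic if $\delta\le3/2$ or $p\le3$.

Let $\Phi^*:=\max\Phi$. We show that, near its maximizers, $\Phi$ can hardly increase along the iteration. A sequence that ends at a maximizer must then have stayed near the maximizers from the start, and a topological argument supplies such a sequence. Related topological arguments are used for analytic gradient flows in [15].

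**Lemma 3.1** *There are $\kappa\in(0,\Phi^*)$ and $c>0$ with the following property. If $\Phi(u)\ge\kappa$, $\mu>0$ and $\tau\in[0,1]$, then $\hat u:=u+\tau\hat a$ satisfies*
$$\Phi(\hat u)\le\Phi(u),\qquad (1-1/p)\,t\le\|\hat u\|\le(1-c\tau s)\,t.$$

**Proof.** Replacing $u$ by $u/t$ and $\mu$ by $\mu/t^{2p-2}$, we may assume $t=1$. Put $W:=K^TK$ and $\lambda:=u^TWu=p^2\Phi(u)$. Since $\hat u=(I-\tau S/p)u$, we have $\|\hat u\|\ge1-1/p$ and
$$\|\hat u\|^2\le1-\frac\tau pu^TSu\le1-\frac{\tau\lambda}{p(\|W\|+\mu)}.$$
This proves the bounds on $\|\hat u\|$.

By (16), $g:=Wu-\lambda u$ equals $\frac p2\nabla\Phi(u)$. Direct calculation gives
$$Su=\frac\lambda{\lambda+\mu}u+Rg,\qquad R:=\frac\mu{\lambda+\mu}(W+\mu I)^{-1}.$$
Hence $\hat u=\nu(u-y)$, where
$$\nu:=1-\frac{\tau\lambda}{p(\lambda+\mu)}\ge\frac12,\qquad y:=\frac\tau{p\nu}Rg.$$
The symmetric matrix $\frac\tau{p\nu}R$ has eigenvalues in $[0,1/\lambda]$. Therefore $g^Ty\ge\lambda\|y\|^2$ and $\|y\|\le\|g\|/\lambda$.

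At a maximizer of $\Phi$, the gradient vanishes and the Hessian is negative semidefinite. If $\kappa$ is close to $\Phi^*$, compactness shows that the whole segment from $u$ to $u-y$ is close to a unit maximizer, uniformly in $\mu$ and $\tau$. We can thus choose $\kappa$ so that all eigenvalues of $\nabla^2\Phi$ on this segment are at most $4\lambda/p$. Then
$$\Phi(\hat u)=\Phi(u-y)\le\Phi(u)-\frac2pg^Ty+\frac{2\lambda}p\|y\|^2\le\Phi(u).\qquad\square$$

Fix this $\kappa$ and a number $\kappa'\in(\kappa,\Phi^*)$. Let $\chi:R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\kappa]$, and equal to $1$ on $[\kappa',\infty)$. For small $\bar t>0$, put
$$U:=\{(u,w)\mid 0<\|u\|\le\bar t,\ \|w\|\le\|u\|^{3/2}\}.$$
The following iteration is used only in the proofs.

**Auxiliary iteration**

Step 0: Choose $t_0\in(0,\bar t\,]$ and a unit vector $\xi\in R^\ell$. Put $(u^0,w^0):=(t_0\xi,0)$ and $k:=0$.

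Step 1: Let $x^k$ have coordinates $(u^k,w^k)$, and put $\chi_k:=\chi(\Phi(u^k))$. If $\chi_k=0$, set $(u^{k+1},w^{k+1}):=(u^k,0)$. Otherwise, with $d(x^k)=(a^k,b^k)$, set
$$u^{k+1}:=u^k+\chi_ka^k,\qquad w^{k+1}:=\chi_k^2F_1(T(x^k)).$$

Step 2: Increase $k$ by one and return to Step 1.

Step 1 defines a continuous mapping on $U$, because $F\ne0$ at points of $U$ with $\Phi(u)\ge\kappa$. It is exactly an LMM step when $\Phi(u^k)\ge\kappa'$.

Write $t_k:=\|u^k\|$. Let $s_k$ and $\varepsilon_k$ be $\chi_k$ times the values of $s$ and $\varepsilon$ at $x^k$, with both equal to $0$ if $\chi_k=0$. Finally, put
$$\beta_k:=\begin{cases}\sqrt{\|w^k\|}/t_k&\text{if }\|w^k\|>t_k^p,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.2** *Under Assumption 3.1, there are $\bar t,c,C>0$ and $\gamma\in(0,1)$ such that $(u^k,w^k)\in U$ implies*
$$\|u^{k+1}-u^k\|\le\tfrac23t_k,\qquad \|w^{k+1}\|\le t_{k+1}^{3/2},\qquad \varepsilon_k\le Ct_k^\gamma, \tag{19}$$
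$$\Phi(u^{k+1})\le\Phi(u^k)+C\varepsilon_k, \tag{20}$$
$$1-1/p-C\varepsilon_k\le t_{k+1}/t_k\le1-cs_k+C\varepsilon_k. \tag{21}$$
*If (18) holds, the constants can be chosen so that also*
$$\varepsilon_k\le Ct_k^\gamma(s_k+\beta_k),\qquad \beta_{k+1}\le Cs_k+\beta_k/4. \tag{22}$$

**Proof.** All claims are immediate if $\chi_k=0$. Otherwise $x^k\in\Omega_\kappa$, and we write $t,f,\mu,s,\varepsilon$ for the values at $x^k$. Lemma 2.3 gives
$$u^{k+1}=u^k+\chi_k\hat a+O(t\varepsilon_k),\qquad \|w^{k+1}\|=O\bigl(tf+t^2(s_k+\varepsilon_k)^2\bigr). \tag{23}$$
In particular, $w^{k+1}=O(t^2)$. Together with (12) and $\|\hat a\|\le t/2$, this proves (19) for small $\bar t$. Lemma 3.1 with $\tau=\chi_k$, and the bound $\nabla\Phi(u)=O(1/\|u\|)$, give (20) and (21).

Assume (18). We bound the two terms of $\varepsilon$ separately. By (10), $f\asymp t^p$ if $\beta_k=0$, and $f\asymp t^2\beta_k^2$ if $\beta_k>0$.

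Consider $f/t$. If $\beta_k=0$, then $\mu\le f=O(t^p)$. Hence $t^{p-2}=O(s)$ and $f/t=O(ts)$. If $\beta_k>0$, then $f/t=O(\sqrt f\beta_k)=O(t^{3/4}\beta_k)$.

Consider $f\sqrt{s/\mu}$. If $s=1$, it equals $f^{1-\delta/2}=O(t^{1-\delta/2}s)$. If $s<1$, it equals
$$t^{p-1}f^{1-\delta}=sf/t^{p-1},$$
which is $O(ts)$ when $\beta_k=0$. In the remaining case, $s<1$ and $\beta_k>0$, put $\vartheta:=(2\delta-1)/(2\delta+1)\in(0,1)$. Then
$$t^{p-1}f^{1-\delta}=t^{p-(2p-1)\vartheta}\,s^\vartheta\bigl(\sqrt f/t\bigr)^{1-\vartheta}=O\bigl(t^{p-(2p-1)\vartheta}(s+\beta_k)\bigr).$$
The exponent
$$p-(2p-1)\vartheta=\frac{3p-1-2\delta(p-1)}{2\delta+1}$$
is positive by (18). Multiplying these bounds by $\chi_k$ proves the first inequality in (22) for small $\gamma$.

Finally, (23) gives
$$\|w^{k+1}\|=O\bigl(t^{p+1}+t^3\beta_k^2+t^2(s_k+\varepsilon_k)^2\bigr).$$
If $\beta_{k+1}>0$, the left side exceeds $(t/3)^p$, so the term $t^{p+1}$ can be absorbed into it. Therefore $\beta_{k+1}=O(\sqrt t\,\beta_k+s_k+\varepsilon_k)$. The second inequality in (22) follows from the first after decreasing $\bar t$. □

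**Lemma 3.3** *Fix $t_0$ and $k$. Suppose that, for every unit vector $\xi$, the auxiliary iterates with indices $0,\dots,k$ lie in $U$ and*
$$C\sum_{j<k}\varepsilon_j\le\Phi^*-\kappa'.$$
*Then, for some $\xi$, we have $\Phi(u^j)\ge\kappa'$ for all $j\le k$. For this $\xi$, the points $x^0,\dots,x^k$ are LMM iterates.*

**Proof.** Each $\xi\mapsto u^j$ is a continuous mapping from the unit sphere into $R^\ell\setminus\{0\}$. By (19), the segment from $u^j$ to $u^{j+1}$ avoids $0$. Thus $\xi\mapsto u^k/t_k$ is homotopic to the identity of the sphere. A self-mapping of a sphere that omits a point is homotopic to a constant, while the identity is not. This is also true for $\ell=1$. Hence our mapping is onto.

Choose $\xi$ with $\Phi(u^k)=\Phi^*$. By (20), for $j\le k$,
$$\Phi(u^j)\ge\Phi^*-C\sum_{i=j}^{k-1}\varepsilon_i\ge\kappa'.\qquad\square$$

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and let $N$ be any neighborhood of $x^*$.*

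(a) *There are $c_0,\nu>0$ such that, for every sufficiently large $k$, some LMM iterates $x^0,\dots,x^k\in N$ satisfy*
$$\mathrm{dist}(x^j,X^*)\ge c_0k^{-\nu}(1-1/p)^j,\qquad j=0,\dots,k.$$

(b) *If (18) also holds, there is an LMM sequence $\{x^k\}\subset N\setminus X^*$ converging to $x^*$ such that*
$$\liminf_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\ge1-\frac1p\ge\frac12.$$
*Along this sequence, $\mathrm{dist}(x^k,X^*)\asymp\|x^k-x^*\|$ and $\|F(x^k)\|=o(\|x^k-x^*\|)$.*

**Proof.** (a) Take $t_0:=k^{-2/\gamma}$. As long as $t_j\le2t_0$, (19) gives $\varepsilon_j=O(k^{-2})$. For large $k$, induction using (19) and (21) shows that the iterates stay in $U$ and
$$t_j\le t_0(1+O(k^{-2}))^j\le2t_0$$
for all $j\le k$ and all $\xi$. Hence $\sum_{j<k}\varepsilon_j=O(1/k)$, and Lemma 3.3 gives LMM iterates in $\Omega_\kappa\cap N$. By (21),
$$t_j\ge t_0\bigl(1-1/p-O(k^{-2})\bigr)^j\ge\tfrac12t_0(1-1/p)^j.$$
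Now (10) proves (a) with $\nu=2/\gamma$.

(b) Put $\eta:=\gamma c/(4C)$ and $V_k:=t_k^\gamma(1+\eta\beta_k)$. Suppose that $(u^k,w^k)\in U$ and $t_k\le t_0$. By (19), (21) and concavity,
$$t_{k+1}^\gamma\le2t_k^\gamma,\qquad t_{k+1}^\gamma\le t_k^\gamma(1-\gamma cs_k+\gamma C\varepsilon_k).$$
Using (22), we obtain
$$V_k-V_{k+1}\ge t_k^\gamma\Bigl(\frac{\gamma c}2s_k+\frac\eta2\beta_k-C^2t_k^\gamma(s_k+\beta_k)\Bigr)\ge c_1t_k^\gamma(s_k+\beta_k)$$
for a constant $c_1>0$ and all sufficiently small $t_0$. Since $V_0=t_0^\gamma$, induction shows that $t_k\le t_0$ and that all iterates lie in $U$. Moreover, uniformly in $\xi$,
$$\sum_{k=0}^\infty\varepsilon_k\le C\sum_{k=0}^\infty t_k^\gamma(s_k+\beta_k)\le\frac C{c_1}t_0^\gamma. \tag{24}$$

Fix $t_0$ so small that the iterates lie in $N$ and Lemma 3.3 applies for every $k$. The sets
$$\{\xi\mid\|\xi\|=1,\ \Phi(u^j)\ge\kappa'\text{ for all }j\le k\}$$
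are nonempty, compact and decreasing in $k$. A point in their intersection yields an infinite LMM sequence in $\Omega_\kappa$.

Along this sequence, $\chi_k=1$ and $\mu\le1$, so $s_k\ge t_k^{2p-2}$. Hence (24) forces $t_k\to0$. The remaining assertions follow from (10) and (21). □

By (a), the worst-case number of iterations needed to reach $\mathrm{dist}(x^k,X^*)\le\epsilon$ from $N$ is at least $(1-o(1))\log_2(1/\epsilon)$. Under the error bound it is $O(\log\log(1/\epsilon))$ for small $N$. Part (b) gives a converse that needs no uniformity over initial points.

**Corollary 3.1** *Let $F$ be analytic near $x^*$ and let $1\le\delta\le3/2$. The local error bound holds at $x^*$ if and only if every LMM sequence converging to $x^*$ satisfies*
$$\liminf_{k\to\infty}\mathrm{dist}(x^k,X^*)^{1/k}<1/2.$$

**Proof.** If the error bound holds, the distances converge quadratically by Theorem 2.1. If it fails, then $G$ has finite order and Theorem 3.1 (b) applies. □

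## 4 Application to Critical Lagrange Multipliers

Consider the problem of minimizing $\varphi(y)$ subject to $h(y)=0$, with Lagrangian $L(y,\lambda):=\varphi(y)+\lambda^Th(y)$. Its first-order conditions form a system (1) in $x=(y,\lambda)$, with
$$F(y,\lambda):=\begin{pmatrix}\nabla_yL(y,\lambda)\\h(y)\end{pmatrix}. \tag{25}$$
Let $x^*=(y^*,\lambda^*)$ be a solution. Following Izmailov and Solodov [10], the multiplier $\lambda^*$ is *critical* if there are $\xi\ne0$ and $\eta$ such that
$$\nabla_{yy}^2L(y^*,\lambda^*)\xi+h'(y^*)^T\eta=0,\qquad h'(y^*)\xi=0.$$
These equations say that $(\xi,\eta)\in\ker F'(x^*)$. The relation between criticality and the error bound is known [10]. We include its short proof in the following argument.

**Theorem 4.1** *Suppose that $\varphi$ and $h$ are analytic, that $1\le\delta\le3/2$, and that every zero of (25) near $x^*$ has $y=y^*$. Then $\lambda^*$ is critical if and only if some LMM sequence converges to $(y^*,\lambda^*)$ with*
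$$\liminf_{k\to\infty}\|y^k-y^*\|^{1/k}\ge1/2.$$

**Proof.** By hypothesis, $\|y-y^*\|\le\mathrm{dist}(x,X^*)$ near $x^*$.

If $\lambda^*$ is not critical, then $\ker F'(x^*)=\{0\}\times\ker h'(y^*)^T$. Thus $F$ vanishes on $x^*+\ker F'(x^*)$, and $G\equiv0$. By Lemma 2.1, every LMM sequence converging to $x^*$ satisfies $\|y^k-y^*\|^{1/k}\to0$.

If $\lambda^*$ is critical, then for small $t>0$ the point $x^*+t(\xi,\eta)$ has residual $O(t^2)$ and distance at least $t\|\xi\|$ from $X^*$. So the error bound fails, and Theorem 3.1 (b) supplies a sequence $\{x^k\}$. Since $F(y^*,\cdot)$ is affine and has a zero,
$$\mathrm{dist}(x,X^*)=O\bigl(\|y-y^*\|+\|F(y^*,\lambda)\|\bigr)=O\bigl(\|y-y^*\|+\|F(x)\|\bigr).$$
The last two estimates in Theorem 3.1 (b) now give $\|y^k-y^*\|\asymp\|x^k-x^*\|$, and the claim follows. □

The attraction theorems in [4, 5, 8] assume 2-regularity. For a smooth system, in our notation, this requires $p=2$ and surjectivity of $P'(u)$ for some $u$. Under that assumption they describe a large set of initial points, whereas we obtain only the existence of a sequence. For $1\le\delta\le3/2$, however, Theorems 3.1 and 4.1 apply to every critical solution of an analytic system, and to every critical multiplier at an isolated stationary point of an analytic problem.
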